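\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\av}[1]{\big\langle#1\big\rangle}
\newcommand{\Ma}{\mathrm{Ma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[A Cubic Law for the Stability of Stationary Gas Flow]
{A Cubic Law for the Stability of Stationary\\
  Isothermal Gas Flow on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  The step from instationary to stationary models in gas transport
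  optimization is analyzed for isothermal flow in networks of pipes and
  compressors with prescribed pressure increase.
  We give explicit conditions for the local exponential stability of a
  stationary state under perturbations that preserve the total mass.
  They involve neither the size nor the topology of the network.
  For horizontal pipes with a common diameter~$D$ and a constant
  friction factor~$\lambda$, the condition for the semilinear model is
  $\Ma_{\min}>\Ma_{\max}^3/4$, where $\Ma$ is the Mach number.
  For the Euler equations with pressure continuity at the nodes it is
  $2\sqrt3\,D/(\lambda L_{\min})+2(\Ma_{\max}^3/\Ma_{\min})^{1/2}
  +200\,\Ma_{\max}^2<1$, where $L_{\min}$ is the smallest pipe length.
  Linearly unstable examples show that the exponent~$3$ and the
  constant~$2\sqrt3$ cannot be improved.
  The general conditions allow for slopes, different diameters, and
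  flow-dependent friction.
  For slowly varying balanced loads and small initial deviations, they
  yield a bound on the error of the stationary model that is uniform in
  time.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In this paper we ask when the stationary states that are computed in
gas transport optimization describe the dynamics of the gas.
Mehrmann, Schmidt, and Stolwijk~\cite{MSS} minimize compressor costs
while controlling the errors in a hierarchy of three stationary pipe
models, and they name instationary models as a subject for future work;
see \cite{DMRS} for a stationary sequel on heating networks and
\cite{DKL} for adaptive transient computations on finite time
intervals.
The reference model of~\cite{MSS} is obtained by deleting the time
derivatives from the isothermal Euler equations.
The error of this step is invisible to the estimators used there.
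It can only be expected to stay small if the stationary state is stable.

Stability is well understood for a single pipe~\cite{BC,HS}.
It has also been established for special networks under boundary
feedback; see, e.g., \cite{GDL} for fan-shaped networks and
\cite{GHSZ} for two short pipes joined by a compressor.
On general graphs, exponential decay is known for linear damped wave
systems~\cite{EK}, with an extension to friction terms that depend on
the flow alone in~\cite{EKL}.
There are also comparison principles for models without
inertia~\cite{MVZ}, and relative energy estimates on finite time
intervals for the Euler equations with energy-conserving coupling
conditions~\cite{EG}.

The network model of~\cite{MSS} poses two further difficulties.
First, friction depends on the pressure.
This gives the linearized equations a drift term, which on a cycle
through a compressor cannot in general be removed by rescaling.
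Second, pressure continuity at the nodes can produce energy if the ram
pressure term is kept; cf.~\cite{Rei}.
For a homogeneous pipe, the drift is harmless under Whitham's
subcharacteristic condition~\cite{Whi}: the kinematic wave speed~$u_0$
has to be smaller than the speed of sound~$c$.

We prove a network version of this condition.
If $k$ denotes the rate at which friction damps flow perturbations, then
\begin{equation}
  \label{eq:whitham}
  \max\,(k u_0^2) < c^2 \min k
\end{equation}
implies local exponential stability, at fixed total mass, for the model
without ram pressure.
The maximum and the minimum are taken over the network, which may
contain any number of cycles and of compressors with prescribed
pressure increase.
For a constant friction factor we have $k=\lambda\abs v/D$ and
$u_0=v/2$, where $v$ is the gas velocity.
Thus, \eqref{eq:whitham} compares the smallest Mach number with the
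cube of the largest one.
For the Euler equations at low Mach number and moderate slopes, the same
holds with a smaller constant on the right-hand side, provided that
$\lambda L/D$ exceeds $2\sqrt3$ by an explicit margin on every pipe.
Both the cube and the number $2\sqrt3$ are optimal.
We are not aware of an earlier stability condition for these models that
is explicit and holds on all graphs.

The main new step is a weighted energy identity whose weight depends on
the eigenfunction that is to be excluded.
The weight turns the drift into a circulation.
This is related to the general relative entropy method~\cite{MMP}, in
which the weight is fixed, and to the balancing of nonnegative
matrices~\cite{EHRS}.
The passage from eigenvalues to nonlinear stability uses a damping
estimate in the spirit of~\cite{RZ}.

Sect.~\ref{sec:problem} contains the models and their linearization,
and Sect.~\ref{sec:indicators} states the stability conditions.
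In Sect.~\ref{sec:stability} we prove the main result,
Theorem~\ref{thm:main}, which also covers slowly varying loads.
The unstable examples follow in Sect.~\ref{sec:examples}, and open
questions are collected in Sect.~\ref{sec:conclusion}.

\section{Problem Description, Models, and Linearization}
\label{sec:problem}

The speed of sound is constant, and we choose the time unit such that
$c=1$.
Then pressure and density coincide, and the modulus of the velocity is
the Mach number.

\subsection{The Network}

The network is a finite, connected, and directed graph whose arcs are
pipes and compressors; there is at least one pipe.
Pipe~$a$ is identified with $[0,L_a]$ and has diameter~$D_a$ and
cross-sectional area~$A_a$.
The elevation~$z$ is affine on every pipe, continuous at the nodes, and
equal at both ends of every compressor.
We mostly drop the index~$a$.
A prime on a function of~$x$ is the derivative in~$x$, and an integral
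without limits is the sum of the integrals over all pipes.

\subsection{Pipes}

The density~$\rho$ and the mass flux $m=q/A$, where $q$ is the mass
flow, satisfy
\begin{equation}
  \label{eq:euler}
  \rho_t+m_x=0,
  \qquad
  m_t+\Big(\rho+\chi\frac{m^2}{\rho}\Big)_x=-\frac{f(m)}{\rho}-gz'\rho,
\end{equation}
with the gravitational acceleration~$g$ and
$f(m)=\lambda(Am)\abs m m/(2D)$.
The model parameter $\chi_a\in\{0,1\}$ may be chosen separately for
every pipe.
We obtain the isothermal Euler equations for $\chi=1$ and the semilinear
model without ram pressure for $\chi=0$.
Their stationary versions are the models (M$_1$) and (M$_2$)
of~\cite{MSS}.
We assume that, for $m\neq0$, the friction factor~$\lambda$ is smooth
and positive and that
\begin{equation}
  \label{eq:friction}
  1\le \frac{m f'(m)}{f(m)}\le 2.
\end{equation}
The two extremes are laminar friction and a constant friction factor.

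\subsection{Nodes and Compressors}

Every node has a single pressure, and the difference of its ingoing and
outgoing mass flows equals a prescribed load.
For every compressor, the outlet pressure exceeds the inlet pressure by
a prescribed amount~$\Delta_a$.
These are the node and compressor models of~\cite{MSS}.
Here, loads and pressure increases may depend on time.

A \emph{junction} is a connected component of the graph that remains
after deleting all pipes.
A function on the pipes is called \emph{continuous} if it is continuous
on every pipe and takes a common value at all pipe ends of each
junction.
It is called \emph{balanced} if, at each junction, its values at the
ends $x=L$ have the same sum as its values at the ends $x=0$.
Hence,
\begin{equation}
  \label{eq:green}
  \sum_a\big[PQ\big]_0^{L_a}=0
  \quad\text{if $P$ is continuous and $Q$ is balanced.}
\end{equation}
After eliminating the compressor flows, the coupling conditions for the
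difference $(r,n)$ of two states $(\rho,m)$ with the same loads and
pressure increases read
\begin{equation}
  \label{eq:coupling}
  r\text{ is continuous},\qquad An\text{ is balanced}.
\end{equation}
The \emph{linepack} $\int A\rho\dd x$ is conserved if the loads sum to
zero.

\subsection{Stationary States and Linearization}

By a \emph{stationary state} we mean a time-independent solution
$\bar U=(\bar\rho,\bar m)$, for some loads and pressure increases, with
$\bar\rho>0$, $\bar m\neq0$, and $\chi\abs{\bar m}<\bar\rho$ on every
pipe.
We identify it with the finite vector $(\bar\rho_a(0),\bar m_a)_a$, on
which the profiles depend smoothly.
We set
\begin{equation*}
  v=\frac{\bar m}{\bar\rho},\quad
  w=\chi v,\quad
  \alpha=\frac1{1-w^2},\quad
  k=\frac{f'(\bar m)}{\bar\rho},\quad
  F=\frac{f(\bar m)}{\bar\rho^2},\quad
  G=gz'.
\end{equation*}
The stationary momentum equation gives
\begin{equation}
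  \label{eq:stationary}
  \bar\rho'=-\alpha(F+G)\bar\rho,\qquad
  w'=\alpha(F+G)w,\qquad
  k'=\alpha(F+G)k.
\end{equation}
The linearization of~\eqref{eq:euler} for $W=(r,n)$ is
\begin{equation}
  \label{eq:lin}
  r_t+n_x=0,\qquad
  n_t+\big((1-w^2)r+2wn\big)_x=-kn+(F-G)r.
\end{equation}
We write it as $W_t=\cL W:=-\mathbb A(w)W_x-\mathbb B_0W$, where
$\mathbb A(w)$ has the rows $(0,1)$ and $(1-w^2,2w)$.
The domain of~$\cL$ consists of the functions that are $H^1$ on every
pipe and satisfy~\eqref{eq:coupling}.
In the variables $(y,u)=e^{gz}(r,n)$ and with $\varphi=Ae^{-gz}$,
system~\eqref{eq:lin} becomes
\begin{equation}
  \label{eq:yu}
  \varphi y_t+(\varphi u)_x=0,\qquad
  \alpha\,(u_t-2wy_t+\kappa u-Ey)+y_x=0,
\end{equation}
where $y$ is continuous, $\varphi u$ is balanced, and
\begin{equation*}
  \kappa=k+2w',\qquad
  E=F-w^2G+2ww'=\alpha(1+w^2)(F+w^2G).
\end{equation*}
We will also need $K=(1-w^2)k+2wF$.

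The characteristic variables $y_\pm=y\pm u/(1\mp w)$ travel with the
speeds $w\pm1$.
If all characteristic variables that arrive at a junction vanish, then
every flow out of the junction is a positive multiple of the common
value of~$y$, so this value is zero.
Thus, \eqref{eq:coupling} determines the waves that enter the pipes from
those that leave them, and the standard theory of hyperbolic
initial-boundary value problems applies; see \cite{BC,BS,LY}.
We use two of its results.
First, $\cL$ has a compact resolvent and generates a strongly continuous
semigroup on~$L^2$.
Second, for smooth data near a stationary state that satisfy the
compatibility conditions, the nonlinear problem has a unique local smooth
solution, which can be continued as long as it stays $C^1$-close to a
compact set of stationary states.

\section{Stability Indicators}
\label{sec:indicators}

We assign three dimensionless numbers to a stationary state:
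\begin{equation*}
  \vartheta=\bigg(\frac{\max (F^2/k)}{\min k}\bigg)^{1/2},
  \qquad
  \beta=\min_{a:\,\chi_a=1}\frac{kL_a}{\abs v},
  \qquad
  \mu=\max\Big\{\max w^2,\ \max\frac{\abs{wG}}{k}\Big\}.
\end{equation*}
Extrema without a subscript are taken over all points of all pipes.
The quotient $k/\abs v$ is constant on every pipe.
Since the kinematic wave speed is $u_0=F/k$,
condition~\eqref{eq:whitham} is the inequality $\vartheta<1$.

\begin{definition}[Certified state]
  \label{def:certified}
  A stationary state is \emph{certified} if
  \begin{enumerate}
  \item[(i)] $\chi_a=0$ for all pipes and $\vartheta<1$, or
  \item[(ii)] $\chi_a=1$ for at least one pipe and
    $2\sqrt3/\beta+4\vartheta+200\mu<1$.
  \end{enumerate}
\end{definition}

If the friction factors do not depend on the flow, then
\begin{equation*}
  \vartheta^2=\frac{\max(\lambda\abs v^3/D)}{4\min(\lambda\abs v/D)},
  \qquad
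  \frac{kL}{\abs v}=\frac{\lambda L}{D},
  \qquad
  \frac{\abs{vG}}{k}=\frac{g\abs{z'}D}{\lambda}.
\end{equation*}
For horizontal pipes with common $\lambda$ and~$D$, this gives the two
conditions in the abstract.
As an example, let $c=350$\,m/s, $\lambda=0.01$, and $D=1$\,m.
Then (ii) holds on every network whose pipes are at least $2$\,km long,
have slopes of at most $10\,\%$, and carry velocities between
$0.36$\,m/s and $14$\,m/s.

We record some consequences of the definition.
Assumption~\eqref{eq:friction} means $\abs F\le k\abs v\le2\abs F$, and
we have $wF\ge0$.
Therefore,
\begin{equation}
  \label{eq:K}
  0\le wF\le\mu k,\qquad
  \abs{w^2G}\le2\mu\abs F,\qquad
  k\le K\le(1+\mu)k.
\end{equation}
In case~(i) we have $\kappa=K=k$ and $E=F$.
In case~(ii) we have $\mu<1/200$, and \eqref{eq:stationary} and
\eqref{eq:K} yield
\begin{equation}
  \label{eq:bounds}
  0.989\,k\le\kappa\le1.021\,k,\qquad \abs E\le1.021\,\abs F.
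\end{equation}
Let $\kappa_0=\min\kappa$.
We fix $\theta\in(\vartheta,1)$ in case~(i) and
$\theta=1.04\,\vartheta<0.26$ in case~(ii).
In both cases,
\begin{equation}
  \label{eq:theta}
  \max(E^2/\kappa)<\theta^2\kappa_0.
\end{equation}

\section{Stability and the Error of the Stationary Model}
\label{sec:stability}

Up to the end of Sect.~\ref{sec:damping}, a certified state is fixed.
We first exclude unstable eigenvalues, then control high frequencies,
and finally treat the nonlinear problem.

\subsection{The Adjoint Problem and Balancing}

Let $s=\xi+i\omega$ with $\xi\ge0$ be an eigenvalue of~$\cL$.
Since $s-\cL$ is a Fredholm operator of index zero, its kernel has the
same dimension as the annihilator of its range.
We replace $\partial_t$ by~$s$ in~\eqref{eq:yu}, multiply the two
equations by $Y$ and $-\varphi J$, and integrate by parts.
This identifies the annihilator with the solution space of
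\begin{equation}
  \label{eq:adjoint}
  \begin{gathered}
    Y'=-\alpha(s+\kappa)J,\qquad
    (\varphi J)'=-\varphi\big(sY+\alpha(E+2ws)J\big),\\
    Y\text{ is continuous},\qquad\varphi J\text{ is balanced}.
  \end{gathered}
\end{equation}
Every nontrivial solution has $Y\not\equiv0$.
For a real continuous function~$h$ that is smooth on every pipe, let
\begin{equation*}
  B=E-h'/\alpha,\qquad
  \av{P}=\int P\,e^h\varphi\alpha\dd x.
\end{equation*}
Integrating $(e^h\bar Y\varphi J)'$, where the bar on~$Y$ or~$s$ denotes
complex conjugation, and using~\eqref{eq:green}, we obtain
\begin{equation}
  \label{eq:identity}
  \av{(\bar s+\kappa)\abs J^2}+s\av{(1-w^2)\abs Y^2}
  +\av{(B+2ws)\bar YJ}=0.
\end{equation}
The next two lemmas construct a suitable function~$h$.

\begin{lemma}
  \label{lem:circulation}
  Let $\varrho$ be smooth and positive on every pipe.
  Then there is an~$h$ as above such that $Q=\varrho e^hB$ is constant
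  on every pipe and balanced.
  Moreover, $\max h-\min h\le\int\alpha\abs E\dd x$.
\end{lemma}
\begin{proof}
  Let $P=e^h$ and $I(x)=\int_0^x\alpha E$.
  On a pipe, the required equation is
  $(Pe^{-I})'=-Q\alpha e^{-I}/\varrho$ with a constant~$Q$.
  For given end values of~$P$ it has a unique solution, and
  $Q=\gamma_aP(0)-\tilde\gamma_aP(L)$ with
  $\gamma_a,\tilde\gamma_a>0$.
  Consider the continuous-time Markov chain on the junctions that
  crosses pipe~$a$ forward with rate~$\gamma_a$ and backward with
  rate~$\tilde\gamma_a$.
  The function~$Q$ is balanced if the junction values of~$P$ form a
  stationary distribution of this chain.
  The chain is irreducible, so a positive stationary distribution exists.
  Since $Pe^{-I}$ is monotone on every pipe, $P$ is positive everywhere.

  Call a direction along a pipe admissible if the flow~$Q$ in this
  direction is nonnegative.
  In an admissible direction, the derivative of~$h$ is at most
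  $\alpha\abs E$.
  As $Q$ is a circulation, every pipe with $Q\ne0$ lies on an admissibly
  directed cycle.
  Hence, every point can be reached from every other point by a simple
  admissible path, which proves the bound.
\end{proof}

\begin{lemma}
  \label{lem:weight}
  Let $(Y,J)$ be a nontrivial solution of~\eqref{eq:adjoint} with
  $\xi\ge0$.
  Then $h$ can be chosen such that
  \begin{align}
    \av{B^2\abs Y^2/(\kappa+\xi)}&\le\theta^2\kappa_0\av{\abs Y^2},
    \label{eq:w1}\\
    \av{B\Re(\bar YJ)}&=\omega\av{B\Im(\bar YJ)/(\kappa+\xi)}.
    \label{eq:w2}
  \end{align}
  Inequality~\eqref{eq:w1} also holds for $h=0$.
\end{lemma}
\begin{proof}
  The last claim follows from~\eqref{eq:theta}.
  For $\eps>0$, we apply Lemma~\ref{lem:circulation} with
  $\varrho=\varphi(\abs Y^2+\eps)/(\kappa+\xi)$.
  By~\eqref{eq:green}, we have $\int QP'\dd x=0$ for every
  continuous~$P$ that is smooth on the pipes.
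  The choice $P=\frac12\ln(\abs Y^2+\eps)$ gives
  \begin{equation*}
    0=\int\frac{e^h\varphi B\Re(\bar YY')}{\kappa+\xi}\dd x
    =-\Big\langle\frac{B\Re\big((\kappa+\xi+i\omega)\bar YJ\big)}
    {\kappa+\xi}\Big\rangle,
  \end{equation*}
  which is~\eqref{eq:w2}.
  The choice $P=h$, for which $P'=\alpha(E-B)$, gives
  \begin{equation*}
    \av{(\abs Y^2+\eps)B^2/(\kappa+\xi)}
    =\av{(\abs Y^2+\eps)BE/(\kappa+\xi)}.
  \end{equation*}
  By the Cauchy--Schwarz inequality, the left-hand side is at most
  $\max(E^2/\kappa)\av{\abs Y^2+\eps}$.
  The oscillation of~$h$ is bounded independently of~$\eps$, so
  $\av{\eps}/\av{\abs Y^2}\to0$ as $\eps\to0$.
  Because \eqref{eq:theta} is strict, \eqref{eq:w1} holds for
  small~$\eps$.
\end{proof}

\subsection{The Ram Pressure Term}

The term $2ws$ in~\eqref{eq:identity} is unbounded in~$s$.
It will be converted into boundary terms, which we now estimate.
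This subsection is only needed in case~(ii).

\begin{lemma}
  \label{lem:elementary}
  Let $\zeta''=\gamma^2\zeta$ on an interval of length~$\ell$, where
  $\gamma\ell=X+iT\neq0$ and $0\le X\le3/2$.
  Let $\zeta_\pm$ be the end values of~$\zeta$ and let $M$ be the mean
  value of $\abs\zeta^2$.
  Then
  \begin{equation*}
    \abs{\zeta_+}^2+\abs{\zeta_-}^2\le8M,\qquad
    \big|\abs{\zeta_+}^2-\abs{\zeta_-}^2\big|\le2\sqrt{3+X^2}\,M.
  \end{equation*}
\end{lemma}
\begin{proof}
  Write $\zeta=c_1\cosh\gamma\sigma+c_2\sinh\gamma\sigma$ for
  $\abs\sigma\le\ell/2$.
  Let $S_1=\sinh X/X$ and $S_2=\sin T/T$, both extended by~$1$ at zero.
  Then
  \begin{align*}
    2M&=\abs{c_1}^2(S_1+S_2)+\abs{c_2}^2(S_1-S_2),\\
    \abs{\zeta_+}^2+\abs{\zeta_-}^2
    &=\abs{c_1}^2(\cosh X+\cos T)+\abs{c_2}^2(\cosh X-\cos T),\\
    \big|\abs{\zeta_+}^2-\abs{\zeta_-}^2\big|
    &\le2\abs{c_1c_2}(X^2S_1^2+T^2S_2^2)^{1/2}.
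  \end{align*}
  The first claim follows from $\cosh X-1\le\frac23X^2\le4(S_1-1)$ and
  $1\pm\cos T\le4(1\pm S_2)$.
  The latter is clear if $\pm S_2\ge-1/2$.
  In the remaining case, the sign is negative and $\abs T\le2$, so
  $4(1-S_2)\ge\frac23T^2-\frac1{30}T^4\ge\frac12T^2\ge1-\cos T$.

  Since $M\ge\abs{c_1c_2}(S_1^2-S_2^2)^{1/2}$, the second claim reduces
  to
  \begin{equation*}
    (3+T^2)S_2^2+X^2S_2^2\le3S_1^2.
  \end{equation*}
  We have $3S_1^2\ge3+X^2$ and $S_2^2\le1$, so it suffices to show
  $(3+T^2)S_2^2\le3$.
  This is clear for $T^2\ge3/2$.
  Otherwise, the product formula for the sine gives
  $S_2^2\le e^{-T^2/3}\le3/(3+T^2)$.
\end{proof}

\begin{lemma}
  \label{lem:trace}
  In case~(ii), let $(Y,J)$ solve~\eqref{eq:adjoint} with $\xi\ge0$ and
  $s\ne0$.
  Then, on every pipe,
  \begin{equation*}
    \Big|\big[\varphi\alpha w\abs J^2\big]_0^L\Big|
    \le(1-2\vartheta)\int_0^L\varphi\alpha(k+\xi)\abs J^2\dd x.
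  \end{equation*}
\end{lemma}
\begin{proof}
  We may assume $\chi=1$ on this pipe.
  We take the constant $\abs v/k$ as the unit of length and time.
  Then $L\ge\beta$, $k=\abs w\le\sqrt\mu$, and
  $\abs F,\abs G\le\mu<1/200$.
  We introduce the coordinate $\sigma=\int_0^x\alpha$ and the functions
  \begin{equation*}
    \Omega=\int_0^x\alpha w,\qquad
    \zeta=e^{s\Omega}\alpha J,\qquad
    \Psi=e^{s\Omega}(Y+\alpha wJ).
  \end{equation*}
  By \eqref{eq:stationary} and~\eqref{eq:adjoint},
  \begin{equation}
    \label{eq:zeta}
    \zeta_\sigma=-s\Psi-(F-G)\zeta,\qquad
    \Psi_\sigma=-(s+K)\zeta.
  \end{equation}
  Let $b=\varphi\abs w(1-w^2)e^{-2\xi\Omega}$ and $\varpi=1+\xi/k$.
  The claim then takes the form
  \begin{equation}
    \label{eq:trace}
    \big|\big[b\abs\zeta^2\big]_I\big|
    \le(1-2\vartheta)\int_I(1-w^2)\varpi b\abs\zeta^2\dd\sigma,
  \end{equation}
  where $I$ is the pipe and $[\,\cdot\,]_I$ is the difference of the end
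  values.
  We have $(\ln k)_\sigma=F+G$ and
  $(\ln b)_\sigma=F+w^2G-2\alpha w^2(F+G)-2\xi w$, so that
  \begin{equation}
    \label{eq:slow}
    \abs{(\ln\varpi)_\sigma}\le\abs{(\ln k)_\sigma}\le2\mu,\qquad
    \abs{(\ln b)_\sigma}\le2\mu\varpi.
  \end{equation}

  We divide the pipe into intervals~$I$ for which
  $\Lambda=\int_I\varpi\dd\sigma$ satisfies
  $\min\{\beta,7\}\le\Lambda\le14$.
  It suffices to prove~\eqref{eq:trace} for each of them.
  Let $\ell\le\Lambda$ be the $\sigma$-length of~$I$, let
  $\delta=\mu\Lambda\le0.07$, and let $k_I$ and $\varpi_I$ be the values
  at the midpoint.
  We may assume that $\abs\zeta^2$ has mean value~$1$ on~$I$.

  Let $\gamma^2=s(s+k_I)$ with $\Re\gamma\ge0$.
  Then $\abs s\le\abs\gamma$.
  From $2(\Re\gamma)^2=\abs{\gamma^2}+\Re\gamma^2$ and
  $\gamma^2=(s+k_I/2)^2-k_I^2/4$ we get $\Re\gamma\le\xi+k_I/2$.
  Hence, $X=\ell\Re\gamma$ satisfies
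  \begin{equation*}
    X^2\le(k_I\varpi_I\ell)^2\le\mu\Lambda^2e^{2\delta}\le17\delta.
  \end{equation*}
  In particular, $X\le3/2$ and $2\sqrt{3+X^2}\le2\sqrt3+10\delta$.
  By~\eqref{eq:zeta},
  \begin{equation*}
    \Big(\zeta\pm\frac s\gamma\Psi\Big)_\sigma
    =\mp\gamma\Big(\zeta\pm\frac s\gamma\Psi\Big)
    -\Big(F-G\pm\frac s\gamma(K-k_I)\Big)\zeta.
  \end{equation*}
  By \eqref{eq:K} and~\eqref{eq:slow}, the last coefficient has modulus
  at most $2\mu+15\mu^{3/2}\le4\mu$.
  We integrate the equation with the upper sign from the left end of~$I$
  and the other one from the right end, so that all exponential kernels
  have modulus at most~$1$.
  Averaging the two results gives $\zeta=\zeta^0+R$ with
  \begin{equation*}
    \zeta^0_{\sigma\sigma}=\gamma^2\zeta^0,\qquad
    \abs R\le2\mu\int_I\abs\zeta\dd\sigma\le2\delta.
  \end{equation*}
  The mean value of $\abs{\zeta^0}^2$ is at most $(1+2\delta)^2$.
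  Lemma~\ref{lem:elementary}, applied to~$\zeta^0$, now yields
  \begin{align*}
    \abs{\zeta_+}^2+\abs{\zeta_-}^2
    &\le\Sigma(\delta):=8(1+3\delta)^2,\\
    \big|\abs{\zeta_+}^2-\abs{\zeta_-}^2\big|
    &\le\Pi(\delta):=(2\sqrt3+10\delta)(1+2\delta)^2+16\delta+40\delta^2.
  \end{align*}

  Let $b_I$ be the geometric mean of the end values of~$b$.
  By~\eqref{eq:slow}, the total variations of $\ln b$ and $\ln\varpi$
  on~$I$ are at most~$2\delta$.
  Therefore,
  \begin{gather*}
    \big|\big[b\abs\zeta^2\big]_I\big|
    \le b_I\big(\Pi(\delta)\cosh\delta+\Sigma(\delta)\sinh\delta\big),\\
    \int_I(1-w^2)\varpi b\abs\zeta^2\dd\sigma
    \ge(1-\mu)\,b_I\Lambda e^{-3\delta}.
  \end{gather*}
  The function
  $e^{3\delta}(\Pi(\delta)\cosh\delta+\Sigma(\delta)\sinh\delta)$ has
  nonnegative Taylor coefficients and is thus convex for $\delta\ge0$.
  It equals $2\sqrt3$ at $\delta=0$ and is less than $9.4$ at
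  $\delta=0.07$, so it is at most $2\sqrt3+90\delta$ in between.
  Consequently, \eqref{eq:trace} holds with the factor
  $(2\sqrt3/\Lambda+90\mu)/(1-\mu)$ in place of $1-2\vartheta$.
  Finally, condition~(ii) shows that both $2\sqrt3/\beta$ and
  $2\sqrt3/7<1/2$ are smaller than $1-2\vartheta-100\mu$.
  Hence, this factor is at most $1-2\vartheta$.
\end{proof}

\subsection{Eigenvalues}

\begin{lemma}
  \label{lem:spectrum}
  The only eigenvalue of~$\cL$ with nonnegative real part is zero.
  Its eigenspace is spanned by a function $(r,n)$ with $r>0$.
\end{lemma}
\begin{proof}
  Let $(Y,J)$ be a nontrivial solution of~\eqref{eq:adjoint} with
  $\xi\ge0$.
  We show that $J=0$.
  Whenever a function~$h$ has been chosen, we scale $(Y,J)$ such that
  $\av{\abs Y^2}=1$ and define $d\ge0$ by
  $\kappa_0d^2=\av{(\kappa+\xi)\abs J^2}$.
  Note that $\av{\abs J^2}\le d^2$.

  First, we consider case~(i), where $w=0$, and take~$h$ from
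  Lemma~\ref{lem:weight}.
  Write $\bar YJ=\abs Y(J_1+iJ_2)$ with real functions satisfying
  $J_1^2+J_2^2=\abs J^2$.
  Let $\kappa_0d_j^2=\av{(\kappa+\xi)J_j^2}$, so that
  $d^2=d_1^2+d_2^2$.
  The real part of~\eqref{eq:identity} gives
  $\kappa_0d^2\le-\av{B\abs YJ_1}$.
  We estimate the right-hand side by the Cauchy--Schwarz inequality
  and~\eqref{eq:w1}, once directly and once after
  applying~\eqref{eq:w2}.
  Together with the imaginary part of~\eqref{eq:identity}, we obtain
  \begin{equation*}
    d^2\le\theta d_1,\qquad
    \kappa_0d^2\le\abs\omega\theta d_2,\qquad
    \abs\omega(1-d^2)\le\kappa_0\theta d_2.
  \end{equation*}
  The first inequality implies $d<1$.
  All three together give
  \begin{equation*}
    d^2(1-d^2)\le\theta^2d_2^2
    =\theta^2d^2-\theta^2d_1^2\le\theta^2d^2-d^4.
  \end{equation*}
  Since $\theta<1$, it follows that $d=0$.

  We now consider case~(ii), where $\theta<0.26$ and $2\sqrt\mu<0.15$.
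  For every~$h$ that satisfies~\eqref{eq:w1}, the triangle inequality
  in~\eqref{eq:identity} yields
  \begin{equation}
    \label{eq:modulus}
    \abs s\,(0.995-d^2-0.15\,d)\le\kappa_0d\,(d+0.26).
  \end{equation}
  We first use $h=0$ to show that $\abs s\le\kappa_0$; here we may
  assume $s\ne0$.
  We insert $s=2\xi-\bar s$ into $2\Re\av{ws\bar YJ}$ and eliminate
  $\bar s\bar Y$ by the second equation in~\eqref{eq:adjoint}.
  This gives
  \begin{equation*}
    2\Re\av{ws\bar YJ}
    =4\xi\av{w\Re(\bar YJ)}+2\av{\alpha w(E+2w\xi)\abs J^2}
    +\int\frac{\alpha w}{\varphi}\big(\abs{\varphi J}^2\big)'\dd x.
  \end{equation*}
  By~\eqref{eq:stationary}, we have
  $\varphi\,(\alpha w/\varphi)'=\alpha^2w(E+2G)$.
  After an integration by parts, the real part of~\eqref{eq:identity}
  thus reads
  \begin{multline*}
    \av{\big(k+\xi+\alpha w(2F+E)\big)\abs J^2}
    +\xi\av{(1-w^2)\abs{Y+2\alpha wJ}^2}\\
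    +\sum_a\big[\varphi\alpha w\abs J^2\big]_0^{L_a}
    =-\av{E\Re(\bar YJ)}.
  \end{multline*}
  Here, $w(2F+E)\ge0$ by \eqref{eq:K} and~\eqref{eq:bounds}.
  Lemma~\ref{lem:trace}, \eqref{eq:bounds}, and~\eqref{eq:w1} imply
  $2\vartheta\kappa_0d^2/1.021\le\theta\kappa_0d$.
  As $\theta=1.04\,\vartheta>0$, we get $d\le0.54$, and
  \eqref{eq:modulus} gives $0.62\abs s\le0.44\kappa_0$.

  Next, we take~$h$ from Lemma~\ref{lem:weight}, with the corresponding
  new value of~$d$.
  The real part of~\eqref{eq:identity}, \eqref{eq:w2},
  and~\eqref{eq:w1} yield
  \begin{equation*}
    \kappa_0d^2\le\abs\omega\theta d+2\sqrt\mu\,\abs sd
    \le0.41\abs sd.
  \end{equation*}
  Hence, $\kappa_0d\le0.41\abs s$ and $d\le0.41$.
  Now \eqref{eq:modulus} gives $0.76\abs s\le0.28\abs s$.
  Thus, $s=0$ and $d=0$.

  In both cases $J=0$, and \eqref{eq:adjoint} shows that $Y$ is constant
  and $s=0$.
  So the kernel of~$\cL$ is one-dimensional.
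  With $h$ from Lemma~\ref{lem:circulation} for
  $\varrho=\varphi/\kappa$, the pair $(y,u)=(e^h,e^hB/\kappa)$ is a
  time-independent solution of~\eqref{eq:yu} with $y>0$.
\end{proof}

\subsection{High Frequencies}
\label{sec:damping}

From now on, $\norm\cdot$ is the $L^2$ norm on the network.
The next estimate allows for a perturbation of the characteristic
speeds, as required by the nonlinear problem.

\begin{lemma}
  \label{lem:damping}
  There are $\eps,\gamma,C>0$ with the following property.
  Let $\hat w(t,x)$, $0\le t\le T$, satisfy
  $\norm{\hat w-w}_{C^1}\le\eps$ on every pipe, and let
  $\cP=\partial_t+\mathbb A(\hat w)\partial_x+\mathbb B_0$.
  If $W\in C^1([0,T];H^1)\cap C^2([0,T];L^2)$
  satisfies~\eqref{eq:coupling}, then
  \begin{multline*}
    \norm{W_t(t)}^2\le Ce^{-\gamma t}
    \big(\norm{W_t(0)}^2+\norm{W(0)}^2\big)\\
    +C\int_0^te^{-\gamma(t-\tau)}
    \big(\norm W^2+\norm{\cP W}^2+\norm{\cP W_t}^2\big)\dd\tau.
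  \end{multline*}
\end{lemma}
\begin{proof}
  We may assume that $W$ is real.
  Let $y,u$, and $y_\pm=y\pm u/(1\mp\hat w)$ be formed from~$W$, and let
  $\dot y,\dot u,\dot y_\pm$ be formed in the same way from~$W_t$.
  Suppose first that $\hat w=w$ and $\cP W_t=0$.
  Then \eqref{eq:yu} implies
  \begin{equation}
    \label{eq:char}
    \big(\varphi(1\mp w)\dot y_\pm^2\big)_t
    \pm\big(\varphi(1-w^2)\dot y_\pm^2\big)_x
    =-\varphi(K\mp E)\dot y_\pm^2+e_\pm\dot y_+\dot y_-
  \end{equation}
  with smooth functions~$e_\pm(x)$.
  We multiply by $1\pm\psi(x)$, add, and integrate.
  This gives a balance for
  $\mathcal E=\sum_\pm\int\varphi(1\pm\psi)(1\mp\hat w)\dot y_\pm^2\dd x$
  with the boundary flux
  \begin{equation*}
    4\varphi\dot y\dot u+\varphi(1-w^2)
    \big(w(\dot y_+-\dot y_-)^2+\psi(\dot y_+^2+\dot y_-^2)\big).
  \end{equation*}
  The first term cancels by~\eqref{eq:green}, and the quadratic form in
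  the last parentheses has the eigenvalues $\psi$ and $\psi+2w$.
  We choose $\psi$ such that both are negative at $x=0$ and positive at
  $x=L$, and such that
  \begin{equation*}
    \abs\psi<1,\qquad(1\pm\psi)(K\mp E)>(1-w^2)\psi'.
  \end{equation*}
  If $\chi=0$, then $K\mp E\ge(1-\vartheta)k$, and a small positive
  multiple of $2x/L-1$ has these properties.
  If $\chi=1$, we take $\psi=-w+1.1\abs w(2x/L-1)$.
  Then $\abs\psi\le0.15$ and
  \begin{equation*}
    K\mp E\ge(1-1.021\sqrt\mu)k\ge0.92\,k,\qquad
    \abs{\psi'}\le(2.2/\beta+4.3\mu)k\le0.66\,k,
  \end{equation*}
  which suffices because $0.85\cdot0.92>0.66$.

  For general~$\hat w$, the coefficients in this computation change by
  $O(\eps)$, and $\cP W_t$ enters as a source.
  Denoting the Euclidean norm of all end values by
  $\abs\cdot_\partial$, we obtain for small~$\eps$ that
  \begin{equation}
    \label{eq:E}
    \frac{\mathrm d\mathcal E}{\mathrm dt}
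    \le-\gamma_1\big(\norm{W_t}^2+\abs{W_t}_\partial^2\big)
    +C\norm{\cP W_t}^2+\int e_0\dot y_+\dot y_-\dd x
  \end{equation}
  with $\gamma_1>0$ and a smooth function~$e_0(x)$.

  To treat the last term, let
  $\partial_\pm=\partial_t+(\hat w\pm1)\partial_x$.
  We have
  \begin{equation*}
    \partial_-y_-=O(\abs W+\abs{\cP W}),\qquad
    \partial_+\dot y_+=O(\abs{W_t}+\abs{\cP W_t}).
  \end{equation*}
  Since $2\partial_t=(1-\hat w)\partial_++(1+\hat w)\partial_-$, it
  follows that
  $\dot y_-=\frac12(1-\hat w)\partial_+y_-+O(\abs W+\abs{\cP W})$.
  Let $\mathcal G=\frac12\int e_0(1-\hat w)\dot y_+y_-\dd x$.
  An integration by parts shows that the last term in~\eqref{eq:E}
  differs from $\mathrm d\mathcal G/\mathrm dt$ by at most
  \begin{equation*}
    C\big(\abs{W_t}_\partial\abs W_\partial
    +\norm{W_t}(\norm W+\norm{\cP W})+\norm W\norm{\cP W_t}\big).
  \end{equation*}
  As $\mathbb A(\hat w)$ is invertible, the trace inequality gives
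  $\abs W_\partial^2\le C\norm W(\norm W+\norm{W_t}+\norm{\cP W})$.
  For large~$C_1$, the functional
  $\mathcal F=\mathcal E-\mathcal G+C_1\norm W^2$ is equivalent to
  $\norm{W_t}^2+\norm W^2$.
  Young's inequality now yields
  \begin{equation*}
    \frac{\mathrm d\mathcal F}{\mathrm dt}\le-\gamma\mathcal F
    +C\big(\norm W^2+\norm{\cP W}^2+\norm{\cP W_t}^2\big),
  \end{equation*}
  and the claim follows by integration.
\end{proof}

\begin{lemma}
  \label{lem:linear}
  The semigroup $e^{t\cL}$ decays exponentially in the operator norm on
  the invariant subspace
  $\mathcal X=\{(r,n)\in L^2:\int Ar\dd x=0\}$.
\end{lemma}
\begin{proof}
  Let $\mathcal Z$ be the intersection of~$\mathcal X$ with the domain
  of~$\cL$, equipped with the graph norm.
  It is a Hilbert space that is compactly embedded in~$\mathcal X$.
  Lemma~\ref{lem:damping} with $\hat w=w$ and a density argument give
  \begin{equation*}
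    \norm{e^{T\cL}W}_{\mathcal Z}
    \le\tfrac13\norm W_{\mathcal Z}+C_T\norm W
  \end{equation*}
  for some large~$T$.
  By compactness, the last term is at most
  $\frac13\norm W_{\mathcal Z}$ on a closed subspace of finite
  codimension.
  So $e^{T\cL}$ is within distance~$2/3$ of an operator of finite rank,
  i.e., the semigroup is quasi-compact on~$\mathcal Z$.
  A quasi-compact semigroup decays exponentially if its generator has no
  eigenvalue with nonnegative real part \cite[Theorem~V.3.7]{EN}.
  By Lemma~\ref{lem:spectrum}, this is the case on~$\mathcal Z$.
  A resolvent of~$\cL$ transfers the decay to~$\mathcal X$.
\end{proof}

\subsection{The Main Theorem}

We compare the instationary solution with a path of stationary states,
each of which belongs to the loads and pressure increases at the current
time.
A constant path gives local exponential stability.

\begin{theorem}[Stability and model error]
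  \label{thm:main}
  Consider any network as in Sect.~\ref{sec:problem}, and let
  $\mathcal K$ be a compact set of stationary states that are certified
  in the sense of Definition~\ref{def:certified}.
  Then there are $\eps_0,\gamma,C>0$ such that the following holds.
  Let $\bar U\colon[0,\infty)\to\mathcal K$ be a smooth path with
  constant linepack and
  \begin{equation*}
    \eps_1:=\sup_{t\ge0}\sum_{j=1}^3\abs{\partial_t^j\bar U(t)}\le\eps_0.
  \end{equation*}
  Impose the loads and pressure increases of $\bar U(t)$ at time~$t$.
  Let $U_0$ be smooth, compatible initial data with the same linepack and
  $\norm{U_0-\bar U(0)}_{H^2}\le\eps_0$.
  Then \eqref{eq:euler} has a unique smooth solution $U=(\rho,m)$ for all
  $t\ge0$, and
  \begin{equation*}
    \norm{U(t)-\bar U(t)}_{H^2}
    \le Ce^{-\gamma t}\norm{U_0-\bar U(0)}_{H^2}+C\eps_1.
  \end{equation*}
\end{theorem}
\begin{proof}
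  Let $W=U-\bar U$ and $N(t)=\norm{W(t)}_{H^2}$.
  As long as the solution exists, $W(t)$ satisfies~\eqref{eq:coupling}
  and belongs to~$\mathcal X$.

  We first prove a local estimate.
  Fix $\bar U_*\in\mathcal K$, and let $\cL$, $w$, and $\mathbb B_0$
  refer to this state.
  Suppose that $\abs{\bar U(t)-\bar U_*}$, $N(t)$, and $\eps_1$ are at
  most~$\eps_*$ on an interval $[t_0,t_1]$.
  The constants below depend on neither this interval nor the small
  number~$\eps_*$.
  With $\hat w=\chi m/\rho$, system~\eqref{eq:euler} takes the form
  \begin{equation*}
    \cP W=\big(\mathbb B_0-\mathbb B(x,\bar U(t),W)\big)W-\bar U_t,
  \end{equation*}
  where $\mathbb B$ is smooth and
  $\mathbb B(x,\bar U_*,0)=\mathbb B_0(x)$.
  We differentiate this equation and use the embedding
  $H^1\subset L^\infty$ and the invertibility of $\mathbb A(\hat w)$.
  This shows that $\norm{\hat w-w}_{C^1}\le C\eps_*$, that $N+\eps_1$ is
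  equivalent to $\norm W+\norm{W_t}+\norm{W_{tt}}+\eps_1$, and that
  \begin{equation}
    \label{eq:sources}
    \norm{W_t-\cL W}+\sum_{j=0}^2\norm{\cP\partial_t^jW}
    \le C(\eps_*N+\eps_1).
  \end{equation}
  Indeed, the commutator terms of highest order are
  $\mathbb A(\hat w)_tW_{xt}$ and $\mathbb A(\hat w)_{tt}W_x$.
  Each has one factor of size $O(\eps_*)$ in~$L^\infty$ and one of size
  $O(N+\eps_1)$ in~$L^2$.

  Let $\gamma_*>0$ be smaller than half of the decay rates in
  Lemmas~\ref{lem:damping} and~\ref{lem:linear}, and put
  $\Gamma(t)=e^{-\gamma_*(t-t_0)}N(t_0)+\eps_1$.
  If $\Gamma=0$, then $W=0$ by uniqueness.
  Otherwise, let $M$ be the maximum of $N/\Gamma$ on $[t_0,t_1]$.
  Duhamel's formula in~$\mathcal X$, Lemma~\ref{lem:linear},
  and~\eqref{eq:sources} give $\norm W\le C(1+\eps_*M)\Gamma$.
  Lemma~\ref{lem:damping}, applied first to~$W$ and then to~$W_t$, gives
  the same bound for $\norm{W_t}$ and $\norm{W_{tt}}$.
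  Hence, $M\le C(1+\eps_*M)$.
  For small~$\eps_*$, we conclude that
  \begin{equation}
    \label{eq:local}
    N(t)\le C_*\big(e^{-\gamma_*(t-t_0)}N(t_0)+\eps_1\big),
    \qquad t_0\le t\le t_1.
  \end{equation}

  Finally, we cover~$\mathcal K$ by finitely many balls with
  centers~$\bar U_*$ and radii~$\eps_*/2$.
  From now on, $C_*$, $\gamma_*$, and $\eps_*$ denote the worst of the
  corresponding constants.
  Choose $T$ with $C_*e^{-\gamma_*T}\le1/2$, and let
  $\eps_0T\le\eps_*/2$.
  On every time interval of length~$T$, the path then stays in one of
  the doubled balls.
  If $N(t_0)$ and $\eps_1$ are sufficiently small, \eqref{eq:local} and
  a continuity argument keep~$N$ below~$\eps_*$ on $[t_0,t_0+T]$.
  Thus, the solution exists on this interval and satisfies
  $N(t_0+T)\le N(t_0)/2+C_*\eps_1$.
  For small~$\eps_0$, induction gives
  $N(jT)\le2^{-j}N(0)+2C_*\eps_1$ for all~$j$.
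  Together with~\eqref{eq:local}, this proves the theorem.
\end{proof}

\subsection{Remarks}

The stationary density solves a scalar autonomous equation and is
therefore monotone on every pipe.
Hence, all extrema in $\vartheta$ and $\mu$ are attained at pipe ends.
Definition~\ref{def:certified} can be checked in linear time from the
node pressures and the pipe flows, which are variables of the
optimization problems in~\cite{MSS}.
Since the $H^2$ norm controls the maximum norm, the pressure error of a
numerical solution with respect to the instationary model is at most its
distance to the exact stationary state plus a constant multiple of the
bound in Theorem~\ref{thm:main}.

For the semilinear model, the proof also applies if all compressors keep
time-independent pressure ratios instead of pressure increases.
In this case we take $(y,u)=(r,n)/\bar\rho$ and $\varphi=A\bar\rho$.
This gives~\eqref{eq:yu} with $E=2F$, and the condition becomes
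$\vartheta<1/2$.

The conditions are sufficient but not necessary for an individual
network.
Although they do not depend on the graph, the constants $\eps_0$,
$\gamma$, and~$C$ in Theorem~\ref{thm:main} may do so.

\section{Sharpness of the Conditions}
\label{sec:examples}

We call a stationary state \emph{linearly unstable} if $\cL$ has an
eigenvalue with positive real part.

\begin{theorem}[Sharpness]
  \label{thm:sharp}
  Consider horizontal pipes with a common diameter and a common constant
  friction factor.
  \begin{enumerate}
  \item[(a)] Let $\chi\equiv0$ or $\chi\equiv1$.
    There is a $c_0>0$ such that, for every sufficiently small $\eps>0$,
    some network with one compressor has a linearly unstable state with
    $\Ma_{\max}=\eps$, $\Ma_{\min}=c_0\eps^3$, and
    $\lambda L_{\min}/D\ge\eps^{-2}$.
  \item[(b)] Let $\chi\equiv1$ and $0<\beta_0<2\sqrt3$.
    There is a path of three pipes with $\beta=\beta_0$ that has linearly
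    unstable states with arbitrarily small $\vartheta$ and~$\mu$.
  \item[(c)] Let $\chi\equiv0$ and $\vartheta_0>1$.
    Some ring of pipes and compressors has a linearly unstable state with
    $\vartheta<\vartheta_0$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We normalize $D/\lambda=1$ and $A=1$, so that $k=\abs v$ and
  $F=\abs vv/2$.
  In each example, the loads are defined by the chosen flows.
  The eigenvalues are the zeros of an entire function, namely the
  determinant obtained by inserting the fundamental matrices of the pipes
  into the coupling conditions.
  It depends continuously on the coefficients, locally uniformly in~$s$.
  By Hurwitz's theorem, an isolated eigenvalue of a limit problem is
  therefore a limit of eigenvalues.
  If its eigenspace is one-dimensional, suitably normalized
  eigenfunctions converge uniformly.

  (a) Let $\nu,T,c_0>0$ be parameters.
  There are four nodes, and a compressor leads from node~$0$ to node~$1$.
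  Node~$1$ is joined to node~$2$ by $\lceil\nu/\eps\rceil$ parallel
  \emph{fast} pipes of length $3\eps^{-2}$ and flux~$\eps$.
  Two parallel \emph{slow} pipes of length $T\eps^{-3}$ lead from $2$
  to~$3$, and three of length $3T\eps^{-3}$ lead from $3$ to~$0$.
  Each slow pipe carries the flux $c_0\eps^3$.
  We prescribe $\bar\rho=1$ at node~$2$.
  On the slow pipes we then have $\bar\rho=1-O(\eps^3)$.
  On the fast pipes, $\bar\rho^2\to4-X$ as $\eps\to0$, where
  $X=\eps^2x\in[0,3]$.
  The pressure increase is chosen to close the cycle and tends to~$1$.
  The Mach numbers and lengths are as claimed.

  We put $s=\eps^3S/T$ and look for eigenfunctions that agree on parallel
  pipes.
  On the fast pipes we write $n=\eps\hat n$, and on the slow pipes we use
  $X=\eps^3x/T$.
  As $\eps\to0$, system~\eqref{eq:lin} converges to
  \begin{align*}
    (S/T)r+\hat n_X&=0,&(\bar\rho r)_X&=-\hat n
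    &&\text{on the fast pipes},\\
    Sr+n_X&=0,&Sn+r_X&=-c_0Tn
    &&\text{on the slow pipes},
  \end{align*}
  and the total flow in the fast pipes becomes $\nu\hat n$.
  The compressor imposes $r_1=r_0$ on the node values.

  We first replace the coefficients $1/T$ and $c_0T$ by zero.
  The fast pipes then carry the flow $\nu(2r_0-r_2)/3$ from node~$0$ to
  node~$2$, and the energy balance of the slow pipes is
  \begin{equation}
    \label{eq:example}
    \Re S\int_{\text{slow}}\big(\abs r^2+\abs n^2\big)\dd X
    =\frac\nu3\Re\big(\overline{(r_2-r_0)}\,(2r_0-r_2)\big).
  \end{equation}
  For $\nu=0$, the number $S=i\pi/2$ is an isolated eigenvalue with a
  one-dimensional eigenspace.
  The eigenfunction is $r=r_j\cos(\pi X/2)$ at distance~$X$ from
  node~$j\in\{0,2\}$.
  It vanishes at node~$3$, and the mass balance there holds for $r_0=2$
  and $r_2=3$.
  For these values, $(r_2-r_0)(2r_0-r_2)=1$.
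  By~\eqref{eq:example}, there is thus an eigenvalue with $\Re S>0$ for
  small $\nu>0$.
  We fix such a~$\nu$, then a large~$T$, and then a small~$c_0$.
  The unstable eigenvalue persists in each step, and finally for all
  small~$\eps$.

  (b) We identify the path with $[-R,R]$, where the middle pipe is
  $I=[x_-,x_+]$ with $x_\pm=(-1/\sqrt{12}\pm1/2)\beta_0$.
  Let $\mathcal Q(n)=\int_I\abs n^2\dd x+\abs{n(x_+)}^2-\abs{n(x_-)}^2$.
  For the function $n(x)=x$ we have
  \begin{equation*}
    \mathcal Q(n)=\frac{\beta_0^3}6-\frac{\beta_0^2}{\sqrt3}
    =\frac{\beta_0^2}6\big(\beta_0-2\sqrt3\big)<0.
  \end{equation*}
  We can therefore fix $R>2\beta_0$ such that $n_0=\sin(\pi x/R)$
  satisfies $\mathcal Q(n_0)<0$.
  Let the flux be $\eps$ on~$I$ and $\eps^2$ on the outer pipes, and let
  $\bar\rho(-R)=1$.
  Then $\mu=O(\eps^2)$ and $\vartheta^2=O(\eps)$.
  The limit problem for $\eps\to0$ is the undamped wave system with
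  $n(\pm R)=0$.
  Hence, there are eigenvalues $s\to i\pi/R$ whose eigenfunctions satisfy
  $n\to n_0$.
  We multiply the equations~\eqref{eq:yu} by the complex conjugates of
  $y=r$ and $u=n$, use $sy=-u'$ in the ram pressure term, and integrate.
  This gives
  \begin{equation*}
    \Re s\int\big(\abs r^2+\alpha\abs n^2\big)\dd x
    =-\eps\mathcal Q(n)+O(\eps^2),
  \end{equation*}
  which is positive for small~$\eps$.

  (c) Fix a flux~$\bar m$ with $1<\bar m/2<\vartheta_0$.
  The ring consists of $j$ pipes of length $1/j$ and inlet density~$1$,
  each followed by a compressor that restores this density.
  As $j\to\infty$, we have $\vartheta\to\bar m/2$, and the coefficients
  converge uniformly to $k=\bar m$ and $F=\bar m^2/2>k$.
  In the limit problem, the modes proportional to $e^{2\pi ix}$ satisfy
  \begin{equation*}
    (s+k/2)^2=k^2/4-4\pi^2-2\pi iF.
  \end{equation*}
  The real part of the principal square root of the right-hand side
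  equals $k/2$ for $F=k$ and increases strictly with~$F$.
  So one root has $\Re s>0$, and it persists for large~$j$.
\end{proof}

The states in~(c) are supersonic, so they show only that the constant in
condition~(i) is optimal for the semilinear equations as such.
At low Mach numbers, (a) shows that the exponent in the cubic law is
optimal, but it does not determine the best constant.

\section{Conclusion}
\label{sec:conclusion}

For isothermal networks of pipes and compressors with prescribed pressure
increase, we have derived explicit conditions under which a stationary
state is locally exponentially stable at fixed linepack.
Under these conditions, the stationary model remains accurate for all
times if the loads vary slowly and the initial deviation is small.
For pipes of equal diameter and constant friction factor, at low Mach
number and moderate slopes, an instability requires a pipe whose Mach
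number is at most of the order $\Ma_{\max}^3$, or a pipe whose length is
at most of the order $D/\lambda$.
Both mechanisms occur.

Several questions remain open.
Our conditions exclude pipes without flow, and we do not quantify the
region of attraction.
It would also be of interest to treat other compressor control modes and
temperature-dependent models.

\begin{thebibliography}{99}

\bibitem{BC}
G.~Bastin and J.-M. Coron.
\emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}.
Birkh\"auser, 2016.

\bibitem{BS}
S.~Benzoni-Gavage and D.~Serre.
\emph{Multidimensional Hyperbolic Partial Differential Equations}.
Oxford University Press, 2007.

\bibitem{DMRS}
H.~D\"anschel, V.~Mehrmann, M.~Roland, and M.~Schmidt.
Adaptive nonlinear optimization of district heating networks based on
model and discretization catalogs.
arXiv:2201.11993, 2022.

\bibitem{DKL}
P.~Domschke, O.~Kolb, and J.~Lang.
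Fast and reliable transient simulation and continuous optimization of
large-scale gas networks.
arXiv:2012.02737, 2020.

\bibitem{EHRS}
B.~C. Eaves, A.~J. Hoffman, U.~G. Rothblum, and H.~Schneider.
Line-sum-symmetric scalings of square nonnegative matrices.
\emph{Math. Programming Stud.}, 25, 1985.

\bibitem{EG}
H.~Egger and J.~Giesselmann.
Stability and asymptotic analysis for instationary gas transport via
relative energy estimates.
\emph{Numer. Math.}, 153, 2023.

\bibitem{EK}
H.~Egger and T.~Kugler.
Damped wave systems on networks: exponential stability and uniform
approximations.
\emph{Numer. Math.}, 138, 2018.

\bibitem{EKL}
H.~Egger, T.~Kugler, and B.~Liljegren-Sailer.
Stability preserving approximations of a semilinear hyperbolic gas
transport model.
arXiv:1812.03726, 2018.

\bibitem{EN}
K.-J. Engel and R.~Nagel.
\emph{One-Parameter Semigroups for Linear Evolution Equations}.
Springer, 2000.

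\bibitem{GDL}
M.~Gugat, M.~Dick, and G.~Leugering.
Gas flow in fan-shaped networks: classical solutions and feedback
stabilization.
\emph{SIAM J. Control Optim.}, 49, 2011.

\bibitem{GHSZ}
M.~Gugat, M.~Herty, M.~Schuster, and Y.~Zhou.
Optimal nodal control and the exponential turnpike property for the flow
in gas networks.
arXiv:2609.26572, 2026.

\bibitem{HS}
A.~Hayat and P.~Shang.
Exponential stability of density-velocity systems with boundary
conditions and source term for the $H^2$ norm.
\emph{J. Math. Pures Appl.}, 153, 2021.

\bibitem{LY}
T.-T. Li and W.-C. Yu.
\emph{Boundary Value Problems for Quasilinear Hyperbolic Systems}.
Duke University Mathematics Series~V, 1985.

\bibitem{MSS}
V.~Mehrmann, M.~Schmidt, and J.~J. Stolwijk.
Model and discretization error adaptivity within stationary gas
transport optimization.
arXiv:1712.02745, 2017.

\bibitem{MMP}
P.~Michel, S.~Mischler, and B.~Perthame.
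General relative entropy inequality: an illustration on growth models.
\emph{J. Math. Pures Appl.}, 84, 2005.

\bibitem{MVZ}
S.~Misra, M.~Vuffray, and A.~Zlotnik.
Monotonicity properties of physical network flows and application to
robust optimal allocation.
\emph{Proc. IEEE}, 108, 2020.

\bibitem{Rei}
G.~A. Reigstad.
Numerical network models and entropy principles for isothermal junction
flow.
\emph{Netw. Heterog. Media}, 9, 2014.

\bibitem{RZ}
L.~M. Rodrigues and K.~Zumbrun.
Periodic-coefficient damping estimates, and stability of large-amplitude
roll waves in inclined thin film flow.
\emph{SIAM J. Math. Anal.}, 48, 2016.

\bibitem{Whi}
G.~B. Whitham.
\emph{Linear and Nonlinear Waves}.
Wiley, 1974.

\end{thebibliography}

\end{document}
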